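\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{\textbf{Improper Learning under Shared Distribution Shifts:\\ The Role of Amenability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution shift is \emph{shared} when a single transformation, such as the distortion of a camera, acts on all the data of a device. A robust classifier must do well under the worst transformation in a known family $\T$. Montasser, Shao and Abbe showed that a class $\cH$ can be learned in this sense from $O(\vc(\cH\circ\T)/\epsilon^2)$ samples. They left open whether improper learners can do better, as they do against adversaries who perturb each example separately. We settle this question. For general families the answer is no. Competing with two parallel halfspaces under linear shifts of $\R^d$ can take $\Omega(d/\epsilon^2)$ samples for every learner, and some two-element classes cannot be learned at all, even when the optimal error is arbitrarily small. For amenable groups, and more generally for families satisfying a Liouville condition, the answer is yes. We give an improper learner, \texttt{FedInv}, that needs $O((\vc(\cH)+\log(1/\delta))/\epsilon^2)$ samples, even if each sample comes from a different device with its own distribution and its own worst-case shift. In this federated setting we also prove the converse. If instances carry a feature that the shifts leave unchanged, then the Liouville condition is necessary for learning all VC classes from any fixed number of samples per device. For a countable group of affine maps, such learning is possible exactly when the group is virtually solvable.
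\end{abstract}

\section{Introduction}

\emph{Learning under distribution shift} asks for a classifier that remains accurate when the test data are a distorted version of the training data. Often the distortion is common to many examples. The pictures taken by one phone have the same contrast and color bias, and a universal adversarial perturbation adds the same vector to every input \citep{moosavi}. \citet{flra} built a robust federated learning method on this observation. Each device faces its own adversary, who must apply one affine map to all of that device's data. The maximization therefore sits inside the average over devices and outside the average over examples.

A basic question is which hypothesis classes can be learned against such an adversary. For a single data distribution and an arbitrary family $\T$ of maps, \citet{msa} proved that minimizing the empirical worst-case error learns $\cH$ from $O(\vc(\cH\circ\T)/\epsilon^2)$ samples, where $\cH\circ\T=\{h\circ T: h\in\cH,\ T\in\T\}$. This dimension can be infinite when $\cH$ has two elements. They gave examples in which every \emph{proper} learner needs $\Omega(\vc(\cH\circ\T))$ samples. After their Theorem~2.2, they left open whether \emph{improper} learners can improve the sample complexity, and noted the resemblance to adversarially robust learning. In that problem the adversary perturbs each example separately, and improper learners are now known to need only $O(\vc(\cH)/\epsilon^2)$ samples, whatever the perturbations \citep{hs}. An adversary who must use a shared shift is weaker, so one might expect the same bound here.

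We show that this expectation is false, and that the outcome depends on the algebraic structure of $\T$. The difficulty is that a weaker adversary also sets a more demanding benchmark. The worst-case error of a fixed classifier is no longer an expectation over examples, and it may be impossible to estimate. When $\T$ is an amenable group, however, a learner need not estimate it. Averaging a hypothesis over the group makes it invariant without increasing its worst-case error, and the worst-case error of an invariant predictor is its ordinary error.

To find the limits of this method, we use the device-level adversary of \citet{flra}. Consider many devices, each holding a bounded number of samples. We prove that in this setting averaging succeeds whenever any method can learn all VC classes, which gives an exact characterization of the families $\T$. We then pack many devices into one distribution and carry the impossibility results back to the model of \citet{msa}. Our contributions are as follows:
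\begin{itemize}
\item We give an improper learner with the classical agnostic sample complexity for every amenable group and, more generally, every Liouville family. Proper learning can be impossible under the same shifts.
\item We prove that the bound $O(\vc(\cH\circ\T)/\epsilon^2)$ cannot be improved in general by any learner, even for two halfspaces and linear maps close to the identity.
\item For non-amenable groups, we construct two-element classes on which learners suffer error about $1/4$, although the optimal error is arbitrarily small.
\item We prove that the Liouville condition characterizes learnability from a bounded number of samples per device, and we classify the countable groups of affine shifts.
\end{itemize}

\subsection{Related work}
The closest results come from two areas: (i) robust PAC learning and (ii) invariance in statistics and learning.

Against per-example perturbations, \citet{mhs} showed that all VC classes are learnable, although not always properly. \citet{bagging} and \citet{hs} recently made the sample complexity linear in the VC dimension, and the latter obtained the optimal agnostic rate. Divergence-constrained shifts are studied by \citet{arw}. These results have different benchmarks and do not give an agnostic guarantee under shared shifts. For shared shifts, the best general bounds we know are those of \citet{msa}, which include $O((\vc(\cH)+\log|\T|)/\epsilon^2)$ for finite $\T$. \citet{flra} prove a margin bound for neural networks that improves with the number of samples per device. Generalization to new devices or tasks, without an adversarial shift, is studied by \citet{meta} and \citet{dhs}.

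Averaging over an amenable group to preserve worst-case risk is the idea of the Hunt--Stein theorem; see \citet{bm} and \citet{orbanz}. The classical counterexamples for non-amenable groups show that \emph{invariant} procedures can be suboptimal, whereas our lower bounds apply to all learners. \citet{cdl} use averaging over a compact group to reduce Rademacher complexity, and our upper bound combines this observation with the Hunt--Stein argument. \citet{smb} study invariant labels, with error measured on the unshifted distribution. Our Liouville condition extends to arbitrary families of maps a criterion for group actions due to \citet{jz} and \citet{jus}. The lower bounds borrow two tools. One is random coding to hide a bit \citep{wyner}. The other is moment matching for the absolute value \citep{lns,cl}; see \citet{tkv} for the related barrier in estimating a population of coins.

\section{Learning Scenario}

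Let $\X$ be a set of instances, with labels in $\{\pm1\}$ and the convention $\sgn(0)=1$. A \emph{predictor} is a function $f:\X\to[-1,1]$, which answers $+1$ at $x$ with probability $(1+f(x))/2$. A \emph{classifier} is a predictor with values in $\{\pm1\}$. Fix a nonempty class $\cH$ of classifiers and a nonempty family $\T$ of maps $\X\to\X$.

A device is described by a distribution $P$ on $\X\times\{\pm1\}$, and a \emph{population} $\Pi$ is a distribution over devices. Following \citet{flra}, each device has its own worst-case shift:
\begin{equation}\label{eq:loss}
L(f,P)=\sup_{T\in\T}\ \E_{(x,y)\sim P}\,\frac{1-yf(Tx)}{2},\qquad
L(f,\Pi)=\E_{P\sim\Pi}\,L(f,P).
\end{equation}
The \emph{excess error} of $f$ is $L(f,\Pi)-\OPT(\Pi)$, where $\OPT(\Pi)=\inf_{h\in\cH}L(h,\Pi)$. To avoid questions of measurability, distributions and populations are countably supported. The one exception is Theorem~\ref{thm:density}, where devices have densities. All our lower bounds use finite supports.

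A learner knows $\cH$ and $\T$. It receives $m$ independent samples from each of $n$ devices drawn independently from $\Pi$. It may use randomness and may output any predictor $\hat f$. It is \emph{proper} if $\hat f$ always belongs to $\cH$. We say that $\cH$ is \emph{$m$-learnable} if, for every $\epsilon>0$, there are $n$ and a learner whose excess error is at most $\epsilon$ with probability at least $2/3$ on every population.

When $\Pi$ is concentrated on one distribution $P$, the data are simply i.i.d.\ from $P$. This \emph{homogeneous} case is the model of \citet{msa}. Here we take $m=1$, so that $n$ is the sample size. We call $\cH$ \emph{homogeneously learnable} if the requirement above can be met on all such populations.

\section{The Proposed \texttt{FedInv} Algorithm}

Two instances $x,x'$ \emph{collide} if $Tx=T'x'$ for some $T,T'\in\T$. For a finitely supported distribution $\nu$ on $\T$, let $\nu x$ be the law of $Tx$ when $T\sim\nu$. The algorithm relies on a random shift that nearly erases the difference between colliding instances.

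\begin{assumption}[Liouville family]\label{as:liouville}
For every finite set $E$ of colliding pairs and every $\eta>0$, there is a finitely supported distribution $\nu$ on $\T$ such that $\|\nu x-\nu x'\|_1\le\eta$ for all $(x,x')\in E$.
\end{assumption}

A group $G$ is \emph{amenable} if, for every finite $S\subseteq G$ and $\eta>0$, some nonempty finite $F\subseteq G$ satisfies $|Fg\,\triangle\,F|\le\eta|F|$ for all $g\in S$. Virtually solvable groups, meaning those with a solvable subgroup of finite index, are amenable. Groups that contain the free group $F_2$ are not \citep{greenleaf}. Every action of an amenable group is Liouville: colliding instances satisfy $x'=gx$ for some $g$, and we may take $\nu$ uniform on $F$.

Invertibility is not needed. Suppose that $\T$ is commutative and closed under composition, as is the family of all circular blur filters. Let $T_1,\dots,T_p$ be the maps witnessing the collisions in $E$, and let $\nu$ be the law of $T_1^{j_1}\cdots T_p^{j_p}$, with independent exponents uniform on $\{1,\dots,N\}$. Then $\|\nu x-\nu(T_ix)\|_1\le2/N$ for all $x$ and $i$, so Assumption~\ref{as:liouville} holds with $\eta=4/N$.

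Under Assumption~\ref{as:liouville}, choose a distribution $\nu_\alpha$ for each $\alpha=(E,\eta)$, and order the indices by increasing $E$ and decreasing $\eta$. By Tychonoff's theorem, there is a subnet along which
\begin{equation}\label{eq:M}
Mh(x)=\lim_\alpha\ \E_{T\sim\nu_\alpha}\,h(Tx)
\end{equation}
exists for all $h\in\cH$ and $x\in\X$. The operator $M$ is fixed before any data are seen. For a finite group it can be taken to be the uniform average. In general it need not be computable, and our guarantees concern sample size only.

\begin{algorithm}[h]
\caption{\texttt{FedInv}}\label{alg}
\textbf{Input:} one sample $(x_i,y_i)$ from each of $n$ devices, with $n$ even
\begin{algorithmic}[1]
\State choose $\hat h\in\cH$ that maximizes $\frac2n\sum_{i\le n/2}y_i\,Mh(x_i)$ to within $1/n$
\State choose $\hat t\in[-1,1]$ that maximizes $\frac2n\sum_{i>n/2}y_i\sgn(M\hat h(x_i)-t)$
\end{algorithmic}
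\textbf{Output:} the classifier given by $\hat f(Tx)=\sgn(M\hat h(x)-\hat t)$ for all $T\in\T$ and $x\in\X$, and equal to $1$ at points not of the form $Tx$
\end{algorithm}

The output of Algorithm~\ref{alg} is well defined because $M\hat h$ takes equal values at colliding instances. The second step serves only to make the prediction deterministic. \citet{hs} also threshold an averaged predictor on held-out data.

\section{Theoretical Guarantees: Learnability, Hardness and Characterization}

We begin with the guarantee for \texttt{FedInv}. We then show that no comparable guarantee holds for general families. The last subsection proves that Assumption~\ref{as:liouville} is the exact dividing line in the federated model.

\subsection{Learnability guarantees}

\begin{theorem}[Liouville families]\label{thm:upper}
There is an absolute constant $K$ with the following property. Let Assumption~\ref{as:liouville} hold and let $1\le\vc(\cH)<\infty$. For every population $\Pi$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the output of {\normalfont\texttt{FedInv}} satisfies
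\[
L(\hat f,\Pi)\le\OPT(\Pi)+K\sqrt{\frac{\vc(\cH)+\log(1/\delta)}{n}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The bound depends neither on $\T$ nor on how much the devices differ. In the homogeneous case it replaces $\vc(\cH\circ\T)$ in the bound of \citet{msa} by $\vc(\cH)$. For finite groups it removes their $\log|\T|$ term. The rate is optimal in general, since $\T=\{\mathrm{id}\}$ gives ordinary agnostic learning.

The improvement requires an improper output. Call an orbit of a group action \emph{free} if no element other than the identity fixes any of its points.

\begin{prop}\label{prop:proper}
Let an infinite group act on $\X$ with infinitely many free orbits. Then some two-element class is not homogeneously learnable by proper learners.
\end{prop}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For example, under integer translations of $\R$ there is a two-element class that no proper learner can learn, while \texttt{FedInv} learns it from $O(1/\epsilon^2)$ samples.

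\subsection{Hardness for improper learners}

The next result shows that the upper bound of \citet{msa} is optimal in the worst case over all learners.

\begin{theorem}[Two halfspaces]\label{thm:halfspaces}
There is an absolute constant $c>0$ such that, for every $d\ge130$ and $\rho>0$, there exist a class $\cH$ of two parallel halfspaces in $\R^d$ and a finite family $\T$ of commuting invertible linear maps $\Lambda$, each with $\|\Lambda-I\|_F\le\rho$, for which the following holds. For every $\epsilon\in(0,1/80]$, any learner that has excess error at most $\epsilon$ with probability at least $2/3$ in the homogeneous model uses
\[
n\ \ge\ c\,\frac{d+1}{\epsilon^2}\ \ge\ c\,\frac{\vc(\cH\circ\T)}{\epsilon^2}
\]
samples.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:halfspaces}.
\end{proof}

Thus competing with two halfspaces can cost as much as learning all halfspaces. The earlier lower bound applied only to proper learners and did not have the factor $1/\epsilon^2$. The family in Theorem~\ref{thm:halfspaces} is not closed under composition. Without amenability, however, even a group of shifts can make learning impossible.

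\begin{theorem}[Non-amenable groups]\label{thm:groups}
\leavevmode
\begin{enumerate}
\item[(a)] Let a non-amenable group act with infinitely many free orbits. There is a two-element class such that, for every $\eta>0$, every $n$ and every learner with $m=1$, some population $\Pi$ satisfies
\[
\OPT(\Pi)\le\eta\qquad\text{and}\qquad\Pr\big[L(\hat f,\Pi)\ge\tfrac14\big]\ge\tfrac12 .
\]
\item[(b)] Every group containing $F_2$ has an action and a two-element class such that, for every $\eta\in(0,1/4)$, every $n$ and every learner in the homogeneous model, some distribution $P$ satisfies
\[
\OPT(P)\le\eta\qquad\text{and}\qquad\Pr\big[L(\hat f,P)\ge\tfrac14-\eta\big]\ge\tfrac12-\eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:groups}.
\end{proof}

Part (b) also rules out guarantees of the form $A\cdot\OPT+\epsilon$, for every constant $A$. The small noise is essential. If some $h\in\cH$ has $L(h,P)=0$, then $h$ is correct on every shift of every example in the support of $P$, and the learners for per-example perturbations apply. Under shared shifts, therefore, learnability in the realizable case does not imply agnostic learnability.

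\subsection{Characterization of learnable shifts}

For the converse of Theorem~\ref{thm:upper}, we give each instance a \emph{tag}, that is, an extra feature which the shifts leave unchanged. Formally, $\T$ acts on $\X\times\N$ by $T(x,i)=(Tx,i)$. We also need a family that places many devices inside one distribution. Given a family $\T$ on a set $\mathcal Z$, its \emph{blockwise family} consists of the maps $(z,b)\mapsto(T_bz,b)$ of $\mathcal Z\times\N$, where $T_1,T_2,\ldots\in\T$ are chosen freely.

\begin{theorem}[Characterization]\label{thm:char}
For any nonempty family $\T$ of maps $\X\to\X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\T$ is Liouville.
\item[(ii)] Every class of finite VC dimension on $\X\times\N$ is $1$-learnable.
\item[(iii)] For some $m$, every two-element class on $\X\times\N$ is $m$-learnable.
\item[(iv)] Every class of finite VC dimension on $(\X\times\N)\times\N$ is homogeneously learnable under the blockwise family.
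\end{enumerate}
Moreover, if $\T$ is not Liouville, there are $c_\T>0$ and a classifier $h$ on $\X\times\N$ with the following property. Let $\cH$ consist of $h$ and the constant classifier $1$. For all $m$ and $n$, every learner has excess error at least $c_\T/m$ with probability at least $1/2$ on some population.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

There are thus only two possibilities. Either one sample per device suffices for every VC class at the classical rate, or no fixed number of samples per device suffices even for two hypotheses.

The order $1/m$ cannot be raised in general. Take the maps $x\mapsto x$ and $x\mapsto x+1$ on $\mathbb Z$. This family is not Liouville, since $0$ and $2$ have disjoint images but both collide with $1$. The errors $e_1,e_2$ of a hypothesis under the two maps are linear in $P$, and $L(h,P)=(e_1+e_2+|e_1-e_2|)/2$. By Jackson's theorem, the absolute value on $[-1,1]$ is within $O(1/m)$ of a polynomial of degree $m$. Such a polynomial in $e_1-e_2$ has a bounded unbiased estimator based on $m$ samples. For finite $\cH$, enough devices therefore give excess error $O(1/m)$.

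Theorem~\ref{thm:char} does not characterize homogeneous learnability under $\T$ itself. In that model the Liouville condition is sufficient but not necessary, as finite families show.

\section{Results for Affine Shifts}

We now return to affine maps $x\mapsto\Lambda x+\mathbf t$ of $\R^d$. \citet{flra} consider the family defined by $\|\Lambda-I\|_F\le\epsilon_1$ and $\|\mathbf t\|_2\le\epsilon_2$. When $\epsilon_1<1$ and $\epsilon_2>0$, this family is not Liouville. Indeed, the origin is joined to any $x$ by a finite chain of colliding pairs, so Assumption~\ref{as:liouville} would make $\|\nu0-\nu x\|_1$ arbitrarily small. But the images of $0$ and $x$ are disjoint once $(1-\epsilon_1)\|x\|_2>2\epsilon_2$. The lower bound of Theorem~\ref{thm:char} therefore applies to this family, however small its radii. For groups of affine maps there is an algebraic criterion, and no tags are needed.

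\begin{corollary}\label{cor:affine}
Let $G$ be a group of invertible affine maps of $\R^d$.
\begin{enumerate}
\item[(a)] Every class of finite VC dimension is homogeneously learnable under every action of $G$ on a set if and only if $G$ is virtually solvable.
\item[(b)] Let $G$ be countable and fix $m\ge1$. Every class of finite VC dimension on $\R^d$ is $m$-learnable under $G$ if and only if $G$ is virtually solvable.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:affine}.
\end{proof}

For data with densities, amenability of $G$ as a topological group is enough.

\begin{theorem}[Continuous data]\label{thm:density}
Let $G$ be a closed subgroup of the invertible affine maps of $\R^d$ that is amenable as a locally compact group. Let $\cH$ be a class of Borel classifiers with $1\le\vc(\cH)<\infty$. There is a learner with $m=1$ that outputs a Borel classifier and satisfies the bound of Theorem~\ref{thm:upper} on every population of devices whose instance distributions have Lebesgue densities.
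\end{theorem}
\begin{proof}
See Appendix~\ref{app:affine}.
\end{proof}

Theorem~\ref{thm:density} covers contrast and brightness changes $x\mapsto ax+b\mathbf 1$ with $a>0$, their channel-by-channel versions, and all closed groups of rotations.

\newpage
\begin{appendices}

\section{Preliminaries and Useful Lemmas}

This appendix collects the tools used in the proofs. Table~\ref{tab} fixes the notation. Lemma~\ref{lem:standard} is standard, and the other lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$[k]$ & the set $\{1,\dots,k\}$\\
$v(f,P)=\inf_T\E_P[yf(Tx)]=1-2L(f,P)$ & worst-case score on a device\\
$v(f,\Pi)=\E_{P\sim\Pi}\,v(f,P)=1-2L(f,\Pi)$ & worst-case score on a population\\
$\bar P=\E_{P\sim\Pi}\,P$ & pooled distribution of $\Pi$\\
$\xi,\xi_1,\xi_2,\dots$ & independent uniform signs\\
\bottomrule
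\end{tabular}
\caption{Notation used in the proofs.}\label{tab}
\end{table}

When $m=1$, the learner's data are i.i.d.\ from $\bar P$. If a group $G$ has infinitely many free orbits, we identify countably many of them with $G\times\N$, where $g(z,i)=(gz,i)$.

\begin{lemma}[{see \citealp[Section 3]{bbl}}]\label{lem:standard}
(a) There is an absolute constant $K_0$ such that, for all points $z_1,\dots,z_n$,
\[
\E_\xi\sup_{h\in\cH}\frac1n\sum_{i=1}^n\xi_ih(z_i)\le K_0\sqrt{\vc(\cH)/n}.
\]
(b) Let $\mathcal F$ be a class of $[-1,1]$-valued functions, let $Z_1,\dots,Z_n$ be i.i.d., and put $R=\E\sup_{\phi\in\mathcal F}\frac1n\sum_i\xi_i\phi(Z_i)$. With probability at least $1-\delta$, the empirical mean of every $\phi\in\mathcal F$ is within $2R+\sqrt{2\log(2/\delta)/n}$ of its expectation.
\end{lemma}

The following lemma lists the three properties of the averaging operator that the analysis uses.

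\begin{lemma}\label{lem:M}
Under Assumption~\ref{as:liouville}, the operator in \eqref{eq:M} satisfies:
\begin{enumerate}
\item[(a)] $Mh(x)=Mh(x')$ whenever $x$ and $x'$ collide;
\item[(b)] $\E_P[y\,Mh(x)]\ge v(h,P)$ for every $P$;
\item[(c)] $\E_\xi\sup_{h\in\cH}\frac1n\sum_i\xi_i\,Mh(x_i)\le K_0\sqrt{\vc(\cH)/n}$ for all $x_1,\dots,x_n$.
\end{enumerate}
\end{lemma}

We next describe a testing problem. Let $\Omega=[k]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^k$ and $\beta\in[0,1]$, define a distribution on $\Omega$ and a subset of $\Omega$ by
\[
Q_{\sigma,\beta}(i,b)=\frac{1+\beta b\sigma_i}{2k},\qquad A_\sigma=\{(i,\sigma_i):i\in[k]\}.
\]

\begin{lemma}\label{lem:code}
For every $k\ge64$ there are a set $\cC\subseteq\{\pm1\}^k$ and signs $(s_\sigma)_{\sigma\in\cC}$ such that the following hold for all $\beta\in[0,1]$.
\begin{enumerate}
\item[(a)] $Q_{\sigma,\beta}(A_\sigma)=\frac12+\frac\beta2$, and $Q_{\sigma,\beta}(A_\tau)\le\frac12+\frac\beta4$ for distinct $\sigma,\tau\in\cC$.
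\item[(b)] If $n\beta^2\le k/16$, then for every randomized test there is $\sigma\in\cC$ such that the test, given $n$ samples from $Q_{\sigma,\beta}$, outputs $s_\sigma$ with probability less than $0.6$.
\end{enumerate}
\end{lemma}

The characterization uses two distributions of label biases that $m$ samples cannot distinguish. This is a version of the moment-matching lemma of \citet{lns} and \citet{cl}, for which we give a short explicit construction.

\begin{lemma}\label{lem:moments}
For every $m\ge1$ there are finitely supported distributions $\pi_1,\pi_2$ on $[-1,1]$ that have mean zero, have the same first $m$ moments, and satisfy $\E_{\pi_2}|t|-\E_{\pi_1}|t|\ge1/(15m)$.
\end{lemma}

The next lemma turns a federated lower bound into a homogeneous one.

\begin{lemma}\label{lem:lift}
Let $\cH$ be a finite class on a set $\mathcal Z$, and let $\Pi_1,\Pi_2$ be finitely supported populations with the same pooled distribution. Suppose that $L(f,\Pi_1)+L(f,\Pi_2)\ge\ell_1+\ell_2$ for every predictor $f$. Extend $\cH$ to $\mathcal Z\times\N$ by $h(z,b)=h(z)$. Then for every $n$, every $\eta\in(0,1/2)$ and every learner using $n$ samples, there are $j\in\{1,2\}$ and a distribution $P$ on $(\mathcal Z\times\N)\times\{\pm1\}$ such that, under the blockwise family,
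\[
\OPT(P)\le\OPT(\Pi_j)+\eta\qquad\text{and}\qquad\Pr[L(\hat f,P)\ge\ell_j-\eta]\ge\tfrac12-\eta .
\]
\end{lemma}

Finally, non-amenability gives colorings that are nearly correct under all translations at once.

\begin{lemma}\label{lem:color}
Let $G$ be non-amenable and $\eta>0$. There are $a_1,\dots,a_k\in G$, not necessarily distinct, and maps $c_1,\dots,c_k:G\times[k]\to\{\pm1\}$ such that, for all $i\in[k]$ and $g\in G$,
\begin{equation}\label{eq:color}
\#\{j:c_i(ga_i,j)\ne1\}+\#\{j:c_i(ga_j,j)\ne-1\}\le2\eta k .
\end{equation}
\end{lemma}

\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:proper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The samples are i.i.d.\ from $\bar P$. Multiplying by the labels does not change a Rademacher average. Given the first half of the data, the classifiers $x\mapsto\sgn(M\hat h(x)-t)$ form a class of VC dimension at most one. Hence Lemmas~\ref{lem:standard} and~\ref{lem:M}(c) give $\Delta=O\big(\sqrt{(\vc(\cH)+\log(1/\delta))/n}\big)$ such that, with probability at least $1-\delta$, all the empirical averages in both steps of Algorithm~\ref{alg} are within $\Delta$ of their expectations under $\bar P$.

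By Lemma~\ref{lem:M}(a), the output is well defined, and $\hat f(Tx)$ does not depend on $T$. On the event above,
\begin{align*}
v(\hat f,\Pi)&=\E_{\bar P}\big[y\sgn(M\hat h(x)-\hat t)\big]\\
&\ge\sup_{t\in[-1,1]}\E_{\bar P}\big[y\sgn(M\hat h(x)-t)\big]-2\Delta\\
&\stackrel{(a)}{\ge}\E_{\bar P}\big[y\,M\hat h(x)\big]-2\Delta\\
&\ge\sup_{h\in\cH}\E_{\bar P}\big[y\,Mh(x)\big]-4\Delta-\tfrac1n\\
&\stackrel{(b)}{\ge}\sup_{h\in\cH}v(h,\Pi)-4\Delta-\tfrac1n .
\end{align*}
Step $(a)$ uses the identity $u=\frac12\int_{-1}^1\sgn(u-t)\,dt$ for $u\in[-1,1]$. Step $(b)$ is Lemma~\ref{lem:M}(b), averaged over $P\sim\Pi$. Since $L=(1-v)/2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
For each $k\ge64$, reserve a separate collection of $2k$ free orbits and identify it with $G\times\Omega$. Take $\cC$ and $(s_\sigma)$ from Lemma~\ref{lem:code}, and choose distinct elements $g_\sigma\in G$ for $\sigma\in\cC$. For $s=\pm1$, let $h_s$ equal $-1$ at the points $(g_\sigma,\omega)$ with $s_\sigma=-s$ and $\omega\in A_\sigma$, for every $k$, and let it equal $1$ elsewhere.

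Let $P_\sigma$ have label $1$ and instance $(e,\omega)$, where $e$ is the identity and $\omega\sim Q_{\sigma,1}$. By Lemma~\ref{lem:code}(a), $L(h_{-s_\sigma},P_\sigma)=1$ and $L(h_{s_\sigma},P_\sigma)\le3/4$. A proper learner for $\{h_1,h_{-1}\}$ with excess error below $1/4$ therefore identifies $s_\sigma$. By Lemma~\ref{lem:code}(b), doing so with probability $2/3$ requires $n>k/16$. This cannot hold for every $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:halfspaces}}\label{app:halfspaces}

The hard distribution has two parts. The larger part determines which shift is worst, through errors that no predictor can avoid. The smaller part forces the predictor to guess one bit about that shift.

Put $k=\lfloor d/2\rfloor-1\ge64$, and take $\cC$ and $(s_\sigma)$ from Lemma~\ref{lem:code}. Write points as $(u,w,z)\in\R^\Omega\times\R\times\R$, with one unused coordinate if $d$ is odd. Let $\gamma=\rho/\sqrt{k+1}$. For $s,a\in\{\pm1\}$ and $\tau\in\cC$, define
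\[
h_s(u,w,z)=\sgn\Big(z+\frac{s\gamma}2\Big),\qquad
T_{\tau,a}(u,w,z)=\Big(u,\ w,\ z+\gamma a\sum_{\omega\in A_\tau}u_\omega-\gamma s_\tau w\Big).
\]
Let $\cH=\{h_1,h_{-1}\}$ and $\T=\{T_{\tau,a}\}$. These maps are commuting invertible shears at Frobenius distance $\gamma\sqrt{k+1}=\rho$ from the identity. The class $\cH\circ\T$ consists of halfspaces, so its VC dimension is at most $d+1$.

Given $\epsilon\le1/80$, set $q=5\epsilon$ and $\beta=16q\le1$. For $\sigma\in\cC$, define $P_\sigma$ as follows. Draw independent uniform signs $y,\xi$ and an independent $\omega\sim Q_{\sigma,\beta}$. With $e_\omega$ denoting a standard basis vector, set
\[
x=\begin{cases}(\xi e_\omega,\,0,\,\gamma y)&\text{with probability }1-q,\\ (0,\,1,\,\gamma y)&\text{with probability }q.\end{cases}
\]
After applying $T_{\tau,a}$, the last coordinate is $0$, $\gamma y$ or $2\gamma y$. In the first case of the definition, it is $0$ exactly when $\omega\in A_\tau$ and $y=-a\xi$. In the second case, it is $0$ exactly when $y=s_\tau$, and the shifted instance is then $x^\circ=(0,1,0)$.

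We first bound the optimal error. The hypothesis $h_s$ is correct when the last coordinate is nonzero, and it predicts $s$ otherwise. Its error under $T_{\tau,a}$ is therefore
\[
\frac{1-q}{4}\,Q_{\sigma,\beta}(A_\tau)+\frac q2\,\mathbf 1\{s\ne s_\tau\}.
\]
Take $s=s_\sigma$. For $\tau=\sigma$ this equals $L^*:=(1-q)(1+\beta)/8$. For $\tau\ne\sigma$, Lemma~\ref{lem:code}(a) bounds it by
\[
L^*-\frac{(1-q)\beta}{16}+\frac q2=L^*-(1-q)q+\frac q2\le L^*.
\]
Hence $\OPT(P_\sigma)\le L^*$.

Now let $f$ be any predictor, and apply $T_{\sigma,a}$ with $a$ uniform. In the first case, condition on $\xi$ and on a value $\omega\in A_\sigma$. With probability $1/2$ the instance moves to $(\xi e_\omega,0,0)$, and on that event its label is uniform. So the conditional error of $f$ is at least $1/4$. In the second case, with probability $1/2$ the instance moves to $x^\circ$ and has label $s_\sigma$. Consequently,
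\[
L(f,P_\sigma)\ge L^*+\frac q4\big(1-s_\sigma f(x^\circ)\big).
\]
Since $q/4>\epsilon$, excess error at most $\epsilon$ forces $s_\sigma f(x^\circ)>0$.

A sample from $P_\sigma$ can be generated from a sample from $Q_{\sigma,\beta}$ without knowing $\sigma$. A successful learner thus gives a test, $\sgn\hat f(x^\circ)$, that outputs $s_\sigma$ with probability at least $2/3$ for every $\sigma\in\cC$. By Lemma~\ref{lem:code}(b), $n>k/(16\beta^2)=k/(102400\,\epsilon^2)$. As $k\ge(d+1)/3$, the proof is complete.\qed

\section{Proof of Theorem~\ref{thm:groups}}\label{app:groups}

\paragraph{Part (a).} Fix $\eta$, and take $a_1,\dots,a_k$ and $c_1,\dots,c_k$ from Lemma~\ref{lem:color}. Identify $k^2$ free orbits with $G\times[k]\times[k]$. In orbit $(i,j)$, place a positive example at $(a_i,i,j)$ and a negative example at $(a_j,i,j)$.

For fixed $i$, the \emph{row device} $i$ is uniform on the $2k$ examples of the orbits $(i,j)$, $j\in[k]$. The \emph{column device} $j$ is defined in the same way with $j$ fixed. Let $\Pi_1$ pick a uniform row device, and let $\Pi_2$ pick a uniform column device. The two populations have the same pooled distribution. Define
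\[
h_1(z,i,j)=c_i(z,j),\qquad h_2(z,i,j)=-c_j(z,i).
\]
By \eqref{eq:color}, under any shift $g$, the classifier $h_1$ errs on at most $2\eta k$ of the $2k$ examples of a row device. The same inequality with $i$ and $j$ exchanged applies to $h_2$ on a column device. Thus $L(h_1,\Pi_1)\le\eta$ and $L(h_2,\Pi_2)\le\eta$.

Let $f$ be any predictor, and let $\bar f$ be the average of $f(e,i,j)$ over $i,j\in[k]$. The shift $a_i^{-1}$ moves the positive examples of row $i$ to the points $(e,i,j)$. The shift $a_j^{-1}$ moves the negative examples of column $j$ to the points $(e,i,j)$. Hence
\begin{equation}\label{eq:half}
L(f,\Pi_1)+L(f,\Pi_2)\ge\frac{1-\bar f}4+\frac{1+\bar f}4=\frac12 .
\end{equation}
With $m=1$, the output $\hat f$ has the same law under both populations. So for one of them its error is at least $1/4$ with probability at least $1/2$. To obtain one class for all $\eta$, carry out the construction for $\eta=1,\frac12,\frac13,\dots$ on disjoint collections of orbits, and let $h_1=h_2=1$ elsewhere.

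\paragraph{Part (b).} Apply the construction above to $F_2$ acting on $\mathcal Z=F_2\times\N$. By \eqref{eq:half}, Lemma~\ref{lem:lift} applies with $\ell_1=\ell_2=1/4$. Using $\eta/2$ in both steps proves the assertion of part (b) for the blockwise family on $\mathcal Y=\mathcal Z\times\N$. Each hard distribution built in the proof of that lemma occupies finitely many blocks. Its losses are therefore unchanged if we restrict the blockwise family to the countable group $\Gamma=\bigoplus_{\N}F_2$.

Now let $G$ contain $F_2$. Then $G$ contains a free group $F$ of countably infinite rank. This group maps onto $\Gamma$, and so it acts on $\mathcal Y$ by the same set of maps. Choose a representative $r(C)$ of every left coset $C\in G/F$, with $r(F)=e$. The induced action of $G$ on $(G/F)\times\mathcal Y$ is
\[
g(C,z)=\big(gC,\ r(gC)^{-1}g\,r(C)\,z\big),
\]
which is well defined because $r(gC)^{-1}g\,r(C)\in F$. Extend the two hypotheses by $h(C,z)=h(z)$, and place the hard distributions on $\{F\}\times\mathcal Y$. As $g$ ranges over $G$, the element $r(gF)^{-1}g$ ranges over $F$, so the losses of the hypotheses are unchanged. The loss of any predictor under $G$ is at least the loss under $F$ of its restriction to $\{F\}\times\mathcal Y$. The lower bound therefore carries over to $G$.\qed

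\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

Collisions on the tagged space occur only within one tag, and they are collisions of $\T$. The same is true of blocks, and the blockwise family contains the constant sequences $(T,T,\dots)$. Both extensions of a Liouville family are therefore Liouville. By Theorem~\ref{thm:upper}, (i) implies (ii) and (iv); a class of VC dimension zero has one element and is trivially learnable. Clearly (ii) implies (iii).

For the remaining implications, suppose that $\T$ is not Liouville. We first find a device on which a predictor gains by being sensitive to the shift. We then add devices that penalize this sensitivity, at a rate that $m$ samples cannot reveal.

\paragraph{Step 1: a device that rewards sensitivity.} There are colliding pairs $(x_i,x_i')$, $i\in[r]$, such that
\[
\kappa:=\inf_\nu\frac1{2r}\sum_{i=1}^r\|\nu x_i-\nu x_i'\|_1>0,
\]
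where $\nu$ ranges over finitely supported distributions on $\T$. For $J\ge1$, use $[r]\times[J]$ as a set of tags. Let $P_J$ be uniform on the positive examples $(x_i,i,j)$ and the negative examples $(x_i',i,j)$. For a bounded function $f$ on the tagged space, put
\[
w_f(x)=\tfrac12\Big(\sup_Tf(Tx)-\inf_Tf(Tx)\Big),\qquad B_J(f)=v(f,P_J),\qquad W_J(f)=\E_{P_J}\,w_f(x).
\]
When $J=1$ we omit the tag $j$.

The expression $\E_{T\sim\nu}\E_{P_1}[yf(Tx)]$ is bilinear in $(\nu,f)$. For each $\nu$ it is continuous in $f$ on the compact cube $[-1,1]^{\X\times[r]}$, and its maximum over this cube is $\frac1{2r}\sum_i\|\nu x_i-\nu x_i'\|_1$. The minimax theorem gives a predictor $f$ with $B_1(f)=\kappa$.

Let $z_i$ be a common image of $x_i$ and $x_i'$. Comparing with $f(z_i,i)$ shows that, for every $f$ and $T$,
\[
f(Tx_i,i)-f(Tx_i',i)\le2w_f(x_i,i)+2w_f(x_i',i).
\]
Thus $B_1\le2W_1$, and
\[
\lambda:=\sup\{B_1(f)/W_1(f):W_1(f)>0\}\in(0,2].
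\]
If $\bar f$ is the average of $f$ over the tag $j$, then $B_1(\bar f)=B_J(f)$ and $W_1(\bar f)\le W_J(f)$. Therefore
\begin{equation}\label{eq:ratio}
B_J(f)\le\lambda W_J(f)\qquad\text{for all $J$ and $f$}.
\end{equation}

\paragraph{Step 2: two indistinguishable populations.} Fix $m$, and take $\pi_1,\pi_2$ from Lemma~\ref{lem:moments}. Let $a_s=\E_{\pi_s}|t|$ for $s=1,2$, and put
\[
\bar a=\frac{a_1+a_2}2,\qquad q=\frac{\bar a}{\bar a+\lambda}.
\]
Then $(1-q)\bar a=q\lambda$ and $1-q\ge\lambda/3$.

Let $P_{x,t}$ be the device whose instance is always $x$ and whose label has mean $t$. The population $\Pi_s$ picks $P_J$ with probability $q$. Otherwise it picks $P_{x,t}$, with $x$ drawn from the instance distribution of $P_J$ and, independently, $t\sim\pi_s$. Under $P_{x,t}$, the probability of any sequence of $m$ labels is a polynomial in $t$ of degree $m$. So the learner's data have the same law under $\Pi_1$ and $\Pi_2$, for every $n$.

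If $\mu_f(x)$ is the midpoint of $\inf_Tf(Tx)$ and $\sup_Tf(Tx)$, then $v(f,P_{x,t})=t\mu_f(x)-|t|w_f(x)$. Since $\pi_s$ has mean zero,
\begin{equation}\label{eq:score}
v(f,\Pi_s)=qB_J(f)-(1-q)a_sW_J(f).
\end{equation}
Together with \eqref{eq:ratio}, this shows that every predictor satisfies
\begin{equation}\label{eq:sum}
v(f,\Pi_1)+v(f,\Pi_2)=2q\big(B_J(f)-\lambda W_J(f)\big)\le0 .
\end{equation}
The constant classifier has $B_J=W_J=0$, so its score on $\Pi_2$ is $0$.

\paragraph{Step 3: a classifier with positive score on $\Pi_1$.} Let $\zeta>0$, and choose $f_0$ with $W_1(f_0)>0$ and $B_1(f_0)\ge(\lambda-\zeta)W_1(f_0)$. For each $i$, subtract the constant $f_0(z_i,i)$ from $f_0(\cdot,i)$. Then set $f_0(\cdot,i)$ to zero outside the images of $x_i$ and $x_i'$. Neither change affects $B_1$ or $W_1$. Each of the $2r$ terms averaged in $W_1(f_0)$ is at most $2rW_1(f_0)$, so we now have $|f_0|\le4rW_1(f_0)$. After dividing by this bound,
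\[
|f_0|\le1,\qquad W_1(f_0)=\frac1{4r},\qquad B_1(f_0)-\lambda W_1(f_0)\ge-\zeta .
\]

Let $\theta_j=-1+(2j-1)/J$ for $j\in[J]$, and define $h(z,i,j)=\sgn(f_0(z,i)-\theta_j)$. The average of $h$ over $j$ is within $1/J$ of $f_0$, so $B_J(h)\ge B_1(f_0)-1/J$. An interval of length $2w$ contains at most $Jw+1$ of the thresholds $\theta_j$, so $W_J(h)\le W_1(f_0)+1/J$. By \eqref{eq:score},
\begin{align*}
v(h,\Pi_1)&\ge qB_1(f_0)-(1-q)a_1W_1(f_0)-\frac1J\\
&=q\big(B_1(f_0)-\lambda W_1(f_0)\big)+(1-q)\frac{a_2-a_1}2\,W_1(f_0)-\frac1J\\
&\ge\frac{\lambda}{360\,rm}-\zeta-\frac1J .
\end{align*}
Choose $\zeta$ and $J$ so that the last expression is at least $\lambda/(720\,rm)$.

\paragraph{Step 4: conclusion.} Let $\cH=\{h,1\}$ and $c_\T=\lambda/(2880\,r)$. By \eqref{eq:sum} and Step 3, every predictor satisfies
\begin{equation}\label{eq:excess}
\sum_{s=1}^2\big(L(f,\Pi_s)-\OPT(\Pi_s)\big)\ge\frac12\big(v(h,\Pi_1)+v(1,\Pi_2)\big)\ge\frac{2c_\T}m .
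\end{equation}
The law of $\hat f$ is the same under both populations. For one of them, its excess error is thus at least $c_\T/m$ with probability at least $1/2$. Using disjoint sets of tags for different $m$ gives a single $h$ that works for all $m$. This proves the quantitative claim, and (iii) fails.

For $m=1$, the two populations have the same pooled distribution. By \eqref{eq:excess}, Lemma~\ref{lem:lift} applies with $\ell_s=\OPT(\Pi_s)+c_\T$. Under the blockwise family, every learner then has excess error at least $c_\T-2\eta$ with probability at least $1/2-\eta$ on some distribution. Taking $\eta$ small shows that (iv) fails.\qed

\section{Proofs of Corollary~\ref{cor:affine} and Theorem~\ref{thm:density}}\label{app:affine}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
A virtually solvable group is amenable, so Theorem~\ref{thm:upper} gives learnability in both parts. By \citet[Theorem 1]{tits}, a linear group over a field of characteristic zero is either virtually solvable or contains $F_2$. Since $G$ embeds in $\mathrm{GL}_{d+1}(\R)$, it remains to treat the case where $G$ contains $F_2$. Part (a) then follows from Theorem~\ref{thm:groups}(b).

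For part (b), the fixed points of an affine map other than the identity form a Lebesgue null set. As $G$ is countable, almost every point lies in a free orbit. Orbits are countable, so $\R^d$ contains an invariant copy of $G\times\N$. For the action of $G$ on itself, Assumption~\ref{as:liouville} applied to the pairs $(e,g)$ asks for probability measures that are almost invariant in $\ell^1$ under any finite set of right translations. This is Reiter's condition, which is equivalent to amenability \citep{greenleaf}. Hence this action is not Liouville. Theorem~\ref{thm:char} gives a two-element class on $G\times\N$ that is not $m$-learnable, and we extend both classifiers by $1$ to the rest of $\R^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
We construct an operator with versions of the three properties in Lemma~\ref{lem:M}. For $g\in G$, let $U_gf=f\circ g$ on $L^\infty(\R^d)$. Let $\mathcal K$ be the closed convex hull of these operators in the topology of pointwise weak-$*$ convergence. It is compact by the theorems of Banach--Alaoglu and Tychonoff.

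The group acts affinely on $\mathcal K$ by $g\cdot A=U_{g^{-1}}A$. For $f\in L^\infty$ and $\phi\in L^1$, we have $\langle U_{g^{-1}}Af,\phi\rangle=\langle Af,\phi_g\rangle$, where $\phi_g$ is the push-forward of the signed density $\phi$ by $g^{-1}$. The map $g\mapsto\phi_g$ is continuous in $L^1$, and $\|Af\|_\infty\le\|f\|_\infty$, so the action is jointly continuous. Every continuous affine action of an amenable locally compact group on a nonempty compact convex subset of a locally convex space has a fixed point \citep{greenleaf}. Let $M$ be one. Then, for every $h$ and $g$, we have $(Mh)\circ g=Mh$ almost everywhere.

If $P$ has an instance density, then $A\mapsto\E_P[y\,Ah(x)]$ is continuous and affine on $\mathcal K$. It is at least $v(h,P)$ at every $U_g$, and hence at $M$. This is property (b).

The space $L^1$ of the standard Gaussian measure is separable. Choose a countable $\cH_0\subseteq\cH$ such that $M\cH_0$ is dense in $M\cH$ in this space, and fix Borel versions of $Mh$, $h\in\cH_0$, with values in $[-1,1]$. The functions are uniformly bounded and $\bar P$ has an instance density. So the supremum of $\E_{\bar P}[y\,Mh(x)]$ is the same over $\cH_0$ as over $\cH$.

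For a finite $\cH_1\subseteq\cH_0$ and instances $x_i$ drawn i.i.d.\ from $\bar P$, let
\[
R(A)=\E\max_{h\in\cH_1}\frac1n\sum_{i=1}^n\xi_i\,Ah(x_i).
\]
This is a supremum over measurable rules that select $h\in\cH_1$ from $(\xi_i,x_i)_{i\le n}$. For each rule, the expectation has the form $\sum_{h\in\cH_1}\langle Ah,\phi_h\rangle$ with $\phi_h\in L^1$. Hence $R$ is convex and lower semicontinuous. By Lemma~\ref{lem:standard}(a), it is at most $K_0\sqrt{\vc(\cH)/n}$ at every $U_g$, and therefore at $M$. Monotone convergence extends the bound to $\cH_0$. This is property (c) in expectation, which is all that Lemma~\ref{lem:standard}(b) requires.

Run Algorithm~\ref{alg} over $\cH_0$ and output $\hat f=\sgn(M\hat h-\hat t)$. For every $g$, we have $\hat f\circ g=\hat f$ almost everywhere, so $v(\hat f,\Pi)=\E_{\bar P}[y\hat f(x)]$. The chain of inequalities in the proof of Theorem~\ref{thm:upper} now applies.
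\end{proof}

\section{Proof of Useful Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:M}}
Write $M_\alpha h(x)=\E_{T\sim\nu_\alpha}h(Tx)$. If $x$ and $x'$ collide, then $|M_\alpha h(x)-M_\alpha h(x')|\le\|\nu_\alpha x-\nu_\alpha x'\|_1\to0$, which proves (a).

For (b), note that $\E_P[y\,M_\alpha h(x)]\ge v(h,P)$ for every $\alpha$. All but an arbitrarily small mass of $P$ lies on a finite set, on which the convergence is uniform. The inequality therefore passes to the limit.

For (c), every fixed sign vector satisfies
\[
\sup_h\sum_i\xi_i\,Mh(x_i)\le\liminf_\alpha\ \E_{T\sim\nu_\alpha}\sup_h\sum_i\xi_i\,h(Tx_i).
\]
Average over the finitely many sign vectors, and apply Lemma~\ref{lem:standard}(a) to $Tx_1,\dots,Tx_n$ for each $T$.\qed

\subsection{Proof of Lemma~\ref{lem:code}}
Choose a maximal set $\cC$ with $\langle\sigma,\tau\rangle\le k/2$ for distinct members. By Hoeffding's inequality, each member excludes at most an $e^{-k/8}$ fraction of the cube, so $|\cC|\ge e^{k/8}$. Part (a) follows from $Q_{\sigma,\beta}(A_\tau)=(1+\beta\langle\sigma,\tau\rangle/k)/2$.

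For independent uniform signs $s_\sigma$, the sum $\sum_{\sigma,\tau\in\cC}s_\sigma s_\tau e^{\langle\sigma,\tau\rangle/16}$ has expectation $|\cC|e^{k/16}$. Fix signs for which it is at most this value. Let
\[
D=\frac1{|\cC|}\sum_\sigma s_\sigma Q_{\sigma,\beta}^{\otimes n},\qquad
S_j=\sum_{\sigma,\tau}s_\sigma s_\tau\langle\sigma,\tau\rangle^j=\Big\|\sum_\sigma s_\sigma\sigma^{\otimes j}\Big\|_2^2\ge0 .
\]
Apply the Cauchy--Schwarz inequality with respect to the uniform distribution on $\Omega^n$. If $n\beta^2\le k/16$, then
\begin{align*}
\|D\|_1^2&\le\frac1{|\cC|^2}\sum_{\sigma,\tau}s_\sigma s_\tau\Big(1+\frac{\beta^2\langle\sigma,\tau\rangle}k\Big)^n
=\frac1{|\cC|^2}\sum_{j=0}^n\binom nj\Big(\frac{\beta^2}k\Big)^jS_j\\
&\le\frac1{|\cC|^2}\sum_{j\ge0}\frac{S_j}{16^j\,j!}\le\frac{e^{k/16}}{|\cC|}\le e^{-k/16}.
\end{align*}
The success probability of any test, averaged over $\sigma\in\cC$, is at most $(1+\|D\|_1)/2\le(1+e^{-2})/2<0.6$.\qed

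\subsection{Proof of Lemma~\ref{lem:moments}}
Let $F(\theta)=\sum_{|l|<m}(1-|l|/m)e^{\mathrm il\theta}\ge0$ be the Fej\'er kernel, and put
\[
p_1(\theta)=F(\theta)(1+\cos2m\theta),\qquad p_2(\theta)=F(\theta)(1-\cos2m\theta).
\]
For $l\ge0$, the $l$th Fourier coefficient of $p_1-p_2$ is $(1-|l-2m|/m)_+$, which vanishes for $l\le m$. Since $p_1+p_2=2F$, both functions are even probability densities with respect to $d\theta/2\pi$. Let $\pi_s$ be the law of $t=\sin\theta$ under $p_s$. These laws have mean zero, and their first $m$ moments agree. The expansion
\[
|\sin\theta|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\theta}{4j^2-1}
\]
gives
\[
\E_{\pi_2}|t|-\E_{\pi_1}|t|=\frac4\pi\sum_{j\ge1}\frac{(1-2|j-m|/m)_+}{4j^2-1}\ge\frac4\pi\cdot\frac{m/2}{9m^2}\ge\frac1{15m}.
\]
Here we used that the nonzero terms have $j<3m/2$, and that the numerators sum to at least $m/2$. By Carath\'eodory's theorem, each $\pi_s$ can be replaced by a finitely supported law with the same expectation of $(t,\dots,t^m,|t|)$.\qed

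\subsection{Proof of Lemma~\ref{lem:lift}}
Let $N$ be large. Draw $j$ uniformly from $\{1,2\}$, and then draw $P_1,\dots,P_N$ independently from $\Pi_j$. Let $P$ choose a uniform block $b\in[N]$ and an example from $P_b$ in that block. The adversary chooses a separate shift for each block, so with $f_b=f(\cdot,b)$ we have
\[
L(f,P)=\frac1N\sum_{b=1}^NL(f_b,P_b).
\]
Give the learner $n$ samples from $P$. With probability at least $1-n^2/N$ they lie in distinct blocks. Conditioned on this event, the data are independent of $j$, because the pooled distributions agree. By hypothesis, every predictor satisfies $\frac1N\sum_bL(f_b,\Pi_s)\ge\ell_s$ for at least one $s\in\{1,2\}$. Therefore
\[
\Pr\Big[\frac1N\sum_bL(\hat f_b,\Pi_j)\ge\ell_j\Big]\ge\frac12\Big(1-\frac{n^2}N\Big).
\]
Now condition on $j$, the data and the learner's randomness. The devices of the unsampled blocks are still independent with law $\Pi_j$. At most $n$ blocks are sampled, and losses lie in $[0,1]$. Hence
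\[
\E\Big|L(\hat f,P)-\frac1N\sum_bL(\hat f_b,\Pi_j)\Big|\le\frac nN+\frac1{\sqrt N}.
\]
Similarly, $\E|L(h,P)-L(h,\Pi_j)|\le1/\sqrt N$ for each of the finitely many $h\in\cH$. By Markov's inequality, for large $N$ the two inequalities $L(\hat f,P)\ge\ell_j-\eta$ and $\OPT(P)\le\OPT(\Pi_j)+\eta$ hold together with probability at least $1/2-\eta$. Fix a value of $(j,P)$ given which they hold with at least this probability. The second inequality depends only on $(j,P)$, so it holds surely for this value.\qed

\subsection{Proof of Lemma~\ref{lem:color}}
By the definition of amenability, $G$ has a finitely generated non-amenable subgroup. By the theorem of \citet{kesten}, the average of the right translations by a finite symmetric generating set has norm less than $1$ on $\ell^2$ of that subgroup. Decomposing $G$ into cosets gives the same norm on $\ell^2(G)$. A high power of this operator has norm at most $\eta$, and it is the average of the right translations by some $a_1,\dots,a_k$. For every finite $F\subseteq G$ and every $i$, it follows that
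\begin{equation}\label{eq:kesten}
\sum_{j=1}^k|Fa_i\cap Fa_j|=\Big\langle\mathbf 1_{Fa_i},\sum_j\mathbf 1_{Fa_j}\Big\rangle\le\eta k|F|.
\end{equation}

Fix $i$. Say that each $g\in G$ makes $2k$ \emph{requests}: the color $1$ at $(ga_i,j)$ and the color $-1$ at $(ga_j,j)$, for $j\in[k]$. Every point of $G\times[k]$ receives exactly one request of each color. We show by induction on $|F|$ that, for every finite $F$, some coloring denies at most $2\eta k$ requests of each $g\in F$.

The empty case is trivial. For nonempty $F$, call a point \emph{contested} if both of its requests come from $F$. By \eqref{eq:kesten}, there are at most $\eta k|F|$ contested points. So some $g\in F$ makes at most $2\eta k$ requests at contested points. Take a coloring for $F\setminus\{g\}$, and change it to grant all the other requests of $g$. The points that change receive no other request from $F$, so the new coloring works for all of $F$.

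For each $g$, condition \eqref{eq:color} involves finitely many points, and so it defines a closed subset of the compact space $\{\pm1\}^{G\times[k]}$. We have shown that these sets have the finite intersection property. Any element of their intersection serves as $c_i$.\qed

\end{appendices}
\end{document}
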